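# Linear Quadratic Mean-Field Games at the Communication Limit: The Exact Blow-Up Rate of the Cost over an Intermittent Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a large population of unstable linear agents with Gaussian disturbances and a quadratic consensus cost. Each sensor reaches its controller through an additive white Gaussian noise (AWGN) channel and may stay silent. Silence is recognized without error, the channel output is fed back, and the long-run average transmission frequency and power are limited. The scheduler, encoder, decoder and controller are otherwise arbitrary. Under controllability and observability, an agent can have finite cost if and only if the capacity of its link, timing included, exceeds the entropy of its plant. Our main result determines how the optimal cost diverges as the gap $\delta$ between the two closes at a positive power level. Its logarithm is asymptotic to a constant times $\delta^{-1/2}$, and we find the constant in closed form for plants of every dimension. Directed-information bounds give only a cost of order $1/\delta$. The same threshold and law govern the least cost of an $\epsilon$-equilibrium of the mean-field game, and the resulting strategies are approximately Nash in large finite games.

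## I. Introduction

A sensor that may stay silent informs its controller both by what it sends and by when it sends. Aggarwal, Zaman and Başar [1] placed such a link, with Gaussian noise on each transmission, inside every agent of a linear quadratic mean-field game (MFG). They fixed a threshold scheduler, derived an equilibrium control policy, and observed numerically that the cost rises as transmissions become rarer.

This raises a design question. If every block of the loop is chosen optimally, how rarely can the agents transmit, and what do they pay as they approach that limit? We answer both parts.

**Related Work:** MFGs were introduced in [2], [3]. Scheduling in large population games is pursued further in [4]. Joint scheduling and coding over an additive noise channel is solved in [5] for a memoryless source, with piecewise affine codes and a noiseless side channel for the sign.

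The closest stabilization result is due to Pearson, Hespanha and Liberzon [6]. They found the exact stabilizability condition for a noiseless finite alphabet with one free symbol. Our threshold is its counterpart for a Gaussian channel and Gaussian disturbances. Reference [7] treats a scalar undisturbed plant over a timing channel with random delays. It lists strategies mixing timing and payload, vector plants, and disturbances as open directions.

For noisy channels in general, Shannon capacity need not be the threshold for mean-square stability [8]. On performance, the directed-information bounds of [9], [10] diverge like $1/\delta$. They are exact for a scalar plant over a scalar AWGN channel that is used at every step; see also [11]. To our knowledge, no superpolynomial lower bound and no matching construction were known for the intermittent channel.

We use several older ideas. The square-root relation between a buffer and a resource margin is due to Berry and Gallager [12], and drift control of a Brownian buffer is solved in [13]. Our channel code descends from feedback schemes that repeatedly resolve the receiver's remaining uncertainty [14], [15], and our reset is a Schalkwijk–Kailath iteration [16]. Feedback is used to steer the information density of block codes under cost constraints in [17].

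**Contribution:** Let $J^*$ be an agent's optimal cost, and let $n_u\ge1$ be the number of its strictly unstable modes. For the model of Section II, we prove that $J^*<\infty$ exactly when $\delta>0$, and that

$$\log J^*\sim\frac{\sqrt2\,\pi}{n_u}\,\frac{(\sqrt V-\sqrt{V_0})^2}{\sqrt{V\delta}}\qquad(\delta\downarrow0).\tag{1}$$

Here $V>V_0>0$ are explicit variances attached to the channel output and the channel noise. The lower bound covers every causal design, including that of [1].

The mechanism is as follows. Near capacity the outputs must be almost independent. The logarithm of the controller's uncertainty then moves like the difference of two random walks, with variances $V$ and $V_0$. Feedback can align these walks, but cannot reduce the variance of their difference below $(\sqrt V-\sqrt{V_0})^2$. Confining the difference to an interval of length $L$ wastes capacity of order $L^{-2}$, while the cost is exponential in $L$. The main work is to prove this for all strategies and to construct a code that achieves the alignment.

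Section II formulates the game. Section III proves (1) and derives the equilibrium results. Section IV gives an example, and Section V concludes.

**Notations:** Logarithms are natural, $h$ is the binary entropy, and $|\cdot|$ is the Euclidean norm. A prime on a matrix or vector denotes transposition, and $\|z\|_Q^2=z'Qz$. We write $\overline{\mathbb E}\,a_k=\limsup_{T\to\infty}T^{-1}\sum_{k<T}\mathbb E a_k$.

## II. Problem Formulation

Agent $i\in\{1,\dots,N\}$ has a type $\phi_i$ in a finite set. The proportion of type $\phi$ converges to $\varpi(\phi)>0$. The dynamics are

$$X^i_{k+1}=A(\phi_i)X^i_k+B(\phi_i)U^i_k+W^i_k,\qquad X_k^i\in\mathbb R^n,$$

where $W^i_k\sim\mathcal N(0,\Sigma_w)$ and $\Sigma_w>0$. The initial state has a finite second moment, and its law depends only on the type. We omit $i$ and $\phi$ when discussing one agent.

At time $k$ the sensor selects $x_k=(\gamma_k,c_k)\in\{0,1\}\times\mathbb R^r$, where $r\ge1$ and $c_k=0$ if $\gamma_k=0$. The decoder receives

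$$y_k=(\gamma_k,d_k),\qquad d_k=\gamma_k(c_k+v_k),\qquad v_k\sim\mathcal N(0,I_r).$$

Any positive definite noise covariance reduces to this case if power is measured after whitening. All initial states and noise samples are independent.

A *strategy* $\psi$ consists of measurable maps with the information shown in Table I. As in [1], the encoder knows the past channel outputs. We also allow a shared random seed, independent of the initial states, the noises and the other agents' seeds.

| Entity | Information | Output |
|---|---|---|
| Scheduler and encoder | $X_{0:k},\ y_{0:k-1}$, seed | $x_k$ |
| Decoder and controller | $y_{0:k}$, seed | $U_k$ |

*Table I: Information structure of one agent.*

Each type has a *budget* $(p,P)\in(0,1]\times(0,\infty)$. Throughout, strategies must satisfy

$$\overline{\mathbb E}\,\gamma_k\le p,\qquad \overline{\mathbb E}\,|c_k|^2\le P.\tag{2}$$

Agent $i$ minimizes

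$$J_i^N=\overline{\mathbb E}\Big\{\Big\|X_k^i-\frac1N\sum_{j=1}^NX_k^j\Big\|^2_{Q(\phi_i)}+\|U^i_k\|^2_{R(\phi_i)}\Big\},\qquad Q\ge0,\quad R>0.$$

**Assumption 1.** For every type, $(A,B)$ is controllable, $(A,Q^{1/2})$ is observable, and $A$ has $n_u\ge1$ eigenvalues of modulus greater than one, counted with multiplicity.

The entropy of the plant is $H=\sum_{|\lambda|>1}\log|\lambda|$, summed over these eigenvalues. The capacity of the link is

$$\mathcal C(p,P)=\max_{0<q\le p}C(q,P),\qquad C(q,E)=h(q)+\frac{qr}2\log\Big(1+\frac E{qr}\Big).$$

The function $C$ is strictly concave in $q$. Its maximizer $q\in(0,1)$ is therefore unique and continuous in the budget. Define

$$s=\frac P{qr},\qquad \mu=\log\frac{1-q}q+\frac r2\log(1+s),$$

$$V_0=\frac{qr}2,\qquad V=V_0+q(1-q)\mu^2,\qquad \sigma=\sqrt V-\sqrt{V_0},\qquad\delta=\mathcal C-H.$$

At the maximizer, $\nu:=\partial_qC=\mu-\frac{rs}{2(1+s)}$ is nonnegative, and it vanishes if $q<p$. In particular, $\mu>0$ and $\sigma>0$.

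## III. Mean-Field Games

We first solve the problem of a generic agent, and then return to the game.

### A. Optimal Tracking Control

For a bounded deterministic trajectory $\bar X$, let

$$J(\psi,\bar X)=\overline{\mathbb E}\{\|X_k-\bar X_k\|_Q^2+\|U_k\|_R^2\},\qquad J^*(p,P)=\inf_\psi J(\psi,0).$$

Fix a gain $\Pi$ for which $A-B\Pi$ is Schur stable.

**Lemma 1.** *Under Assumption 1:*

*(i) $\overline{\mathbb E}|X_k|^2$ is at most $1+J(\psi,0)$ times a constant that depends only on the plant and the weights.*

*(ii) If $J(\psi,\bar X)<\infty$, there is a strategy $\tilde\psi$ with the same channel inputs whose mean state tends to zero and for which*

$$J(\tilde\psi,0)=\overline{\mathbb E}\{\|X_k-\mathbb EX_k\|_Q^2+\|U_k-\mathbb EU_k\|_R^2\}\le J(\psi,\bar X).$$

*Proof.* For (i), choose $O$ such that $A-OQ^{1/2}$ is Schur stable. Regard $OQ^{1/2}X_k+BU_k+W_k$ as the input to this stable system.

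For (ii), let $a_k=(A-B\Pi)^k\mathbb EX_0$ and apply the control $U_k-\mathbb EU_k-\Pi a_k$. The state becomes $X_k-\mathbb EX_k+a_k$. The sensor can recover $X_k$ from it, and so can generate the original inputs. Finally, $a_k\to0$. ∎

Our main result is the following.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) $J^*(p,P)<\infty$ if and only if $\mathcal C(p,P)>H$.*

*(ii) Let budgets with $\delta>0$ converge to $(p^\circ,P^\circ)\in(0,1]\times(0,\infty)$, where $\mathcal C(p^\circ,P^\circ)=H$. Then*

$$\lim\sqrt\delta\,\log J^*(p,P)=\frac{\sqrt2\,\pi}{n_u}\,\frac{(\sqrt V-\sqrt{V_0})^2}{\sqrt V},$$

*with $V$ and $V_0$ evaluated at $(p^\circ,P^\circ)$. Both statements also hold when seeds are not allowed.*

The proof occupies the next two subsections. In them, budgets converge as in (ii), $\beta>0$ is fixed, and

$$L=\frac\beta{\sqrt\delta}\to\infty,\qquad \beta^\circ=\lim\frac{\pi\sigma^2}{\sqrt{2V}}.$$

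The symbols $O(\cdot)$ and $o(\cdot)$ refer to this limit.

Choose an $n_u\times n$ matrix $\Xi$ with $\Xi A=A_u\Xi$ and $\Xi\Sigma_w\Xi'=I$, where $A_u$ carries the strictly unstable eigenvalues. Then $|\det A_u|=e^H$, and $\|A_u^{-t}\|$ decays geometrically.

Let $\mathsf P$ be the input law in which $\gamma$ is Bernoulli$(q)$ and $c\sim\mathcal N(0,sI_r)$ when $\gamma=1$. Let $\mathsf Q$ be the resulting output density, and let $\mathsf W(y|x)$ be the channel density. Direct substitution gives

$$\iota:=\log\frac{\mathsf W(y|x)}{\mathsf Q(y)}=\mathcal C+\mathcal S-\mathcal M,\tag{3}$$

where

$$\mathcal S=\mu(\gamma-q)+\frac\gamma2\Big(\frac{|d|^2}{1+s}-r\Big),\qquad\mathcal M=\frac\gamma2(|v|^2-r).$$

Under $\mathsf P$, these variables are centered, with variances $V$ and $V_0$. Under any strategy, $\mathcal M_t$ is a martingale difference with conditional variance $\gamma_tr/2$, and

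$$\mathbb E\mathcal S_t=\nu(\mathbb E\gamma_t-p)+\frac{\mathbb E|c_t|^2-P}{2(1+s)}.$$

Consequently, (2) implies $\overline{\mathbb E}\,\mathcal S_t\le0$.

### B. A Lower Bound for All Strategies

**Proposition 1.** *If, along the sequence of budgets, there are strategies with $J(\psi,0)\le e^{2L/n_u}$, then $\beta\ge\beta^\circ$.*

*Proof.* **Step 1: The uncertainty process.** Let $\xi_0=\Xi X_0$ and $\xi_{t+1}=A_u\xi_t+\Xi W_t$. Let $\mathcal G_t$ be generated by the seed and $y_{0:t-1}$. The vector $\hat\xi_t=\xi_t-\Xi X_t$ is a function of past controls, so it is $\mathcal G_t$-measurable. By Lemma 1,

$$\overline{\mathbb E}|\xi_t-\hat\xi_t|^2=O(e^{2L/n_u}).$$

For $t\ge1$, the conditional density $\rho_t$ of $\xi_t$ given $\mathcal G_t$ is the convolution of a probability measure with the standard normal density $\mathsf n$. Put

$$z_t(x)=\log\frac{\mathsf n(0)}{\rho_t(x)}\ge0,\qquad Z_t=z_t(\xi_t).$$

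We need a known estimate for Gaussian mixtures [18]. The gradient $\nabla z_t(x)$ is the posterior mean of the Gaussian summand $w$, given that the sum equals $x$. Jensen's inequality gives

$$e^{|\nabla z_t(x)|^2/2}\le\mathbb E[e^{|w|^2/2}\mid x]=e^{z_t(x)}.$$

Hence $\sqrt{z_t}$ is $2^{-1/2}$-Lipschitz.

Suppose $t$ is an independent random time with $\mathbb E|\xi_t-\hat\xi_t|^2=O(e^{2L/n_u})$. Split according to whether $\xi_t$ lies in the ball about $\hat\xi_t$ of radius $\exp(L/n_u+a/(n_u+2))$. Use Markov's inequality outside the ball, and the bound $\rho_t\le\mathsf n(0)e^{-L-a}$ on $\{z_t>L+a\}$ inside it. This gives

$$\mathbb P(Z_t>L+a)=O(e^{-2a/(n_u+2)}),\qquad a\ge0.\tag{4}$$

In particular, the Cesàro means of $\mathbb EZ_t$ are bounded.

Fix $0<\omega<\pi$. Let $g$ be a convex $C^2$ function, with $g''$ compactly supported, such that

$$g(z)=-\frac{\sigma^2}V\log\cos\big(\omega(z-\tfrac12)\big)\quad\text{on }[0,1].$$

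Here $\sigma$ and $V$ take their limiting values. On $[0,1]$,

$$\sigma^2g''-V(g')^2=\sigma^4\omega^2/V.\tag{5}$$

Set $T=\lceil L^{7/4}\rceil$ and $\tau=\sqrt T/L\sim L^{-1/8}$. Choose an integer $t_0$ of order $L$ with $\|A_u^{-t_0}\|\le e^{-L/n_u}$.

Let $k\ge1$ be an independent geometric time, which we include in the seed. Write $S=\sum\mathcal S_t$ and $M=\sum\mathcal M_t$, with sums over $k\le t<k+T$. The upper limit of Abel means is at most that of Cesàro means. Also, a fixed time shift changes the Abel means by a vanishing amount when the absolute Cesàro means are bounded. For each strategy we can therefore take $\mathbb Ek$ so large that the mean-square error at times $k$ and $k+t_0$ is $O(e^{2L/n_u})$, and

$$\mathbb ES\le\delta,\qquad|\mathbb E(Z_{k+T}-Z_k)|\le\delta,\qquad|\mathbb E\{g(Z_{k+T}/L)-g(Z_k/L)\}|\le\delta.\tag{6}$$

**Step 2: A balance relation.** Define

$$\Lambda=Z_{k+T}-Z_k+\delta T+S-M.$$

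By (3),

$$e^{-\Lambda}=\frac{\rho_{k+T}(\xi_{k+T})\,e^{TH}}{\rho_k(\xi_k)}\prod_{t=k}^{k+T-1}\frac{\mathsf Q(y_t)}{\mathsf W(y_t|x_t)}.$$

Let $\varrho$ be any $\mathcal G_k$-measurable probability density for these $T$ outputs, relative to $\mathsf Q^{\otimes T}$. We claim that $\mathbb E[\varrho e^{-\Lambda}]\le1$.

Indeed, the product in the display replaces the law of the outputs by a measure dominated by $\mathsf Q^{\otimes T}$, independent of the past and of the plant noise. Write $\xi_{k+T}=A_u^T\xi_k+\zeta$, where $\zeta$ is independent of $(\mathcal G_k,\xi_k)$. Integrating $\xi_k$ against $\rho_k$ gives

$$\int\rho_{k+T}(A_u^Tx+\zeta)e^{TH}\,dx=1.$$

Integrating $\varrho$ then proves the claim.

By (6), $\mathbb E\Lambda\le\delta T+2\delta$. Taking $\varrho=1$ bounds the mean of the negative part of $\Lambda$, so $\mathbb E|\Lambda|=O(1)$. Taking for $\varrho$ the true conditional density and applying Jensen's inequality gives

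$$\mathcal D:=\mathbb E\log\varrho\le\mathbb E\Lambda\le(\beta^2+o(1))\tau^2.\tag{7}$$

Thus the outputs are close in relative entropy to a reference law under which they are i.i.d. $\mathsf Q$ and independent of $\mathcal G_k$. Denote the reference expectation by $\mathbb E_{\mathsf Q}$.

**Step 3: The decoder learns $Z_k$ quickly.** The vector $\tilde\xi=A_u^{-t_0}\hat\xi_{k+t_0}$ satisfies

$$\tilde\xi-\xi_k=A_u^{-t_0}(\hat\xi_{k+t_0}-\xi_{k+t_0})+\sum_{j<t_0}A_u^{-j-1}\Xi W_{k+j}.$$

Hence $\mathbb E|\tilde\xi-\xi_k|^2=O(1)$. Put $z=Z_k/L$ and $\hat z=z_k(\tilde\xi)/L$. Then $\hat z$ is $\mathcal G_{k+t_0}$-measurable. The Lipschitz estimate, (4) and the Cauchy–Schwarz inequality give

$$\mathbb E|z-\hat z|=O(L^{-1/2}).\tag{8}$$

**Step 4: The first-order term.** Let

$$\Delta=(Z_{k+T}-Z_k)/L=(M-S+\Lambda-\delta T)/L.$$

The martingale property gives $\mathbb E[g'(z)M]=0$. The contribution of $\Lambda-\delta T$ to $\mathbb E[g'(z)\Delta]$ is $O(1/L)=o(\tau^2)$.

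Split $S=S_1+S_2$, where $S_1$ contains the first $t_0$ terms. We use the entropy inequality $\mathbb E\Phi\le\mathcal D+\log\mathbb E_{\mathsf Q}e^\Phi$. Under $\mathsf Q$, the variable $\mathcal S$ has exponential moments near zero. The choices $\Phi=|S_1|/\sqrt{t_0}$ and $\Phi=(|S_2|/\sqrt T-\log L)_+$ therefore yield

$$\mathbb E|S_1|=O(\sqrt L),\qquad\mathbb E(|S_2|/\sqrt T-\log L)_+=O(\tau^2).$$

Since $g'$ is bounded and Lipschitz, (8) now gives

$$\frac1L\big|\mathbb E[g'(z)S-g'(\hat z)S_2]\big|=O\big(L^{-1/2}+\tau L^{-1/2}\log L+\tau^3\big)=o(\tau^2).$$

Finally, take

$$\Phi=g'(\hat z)S_2/L-\log\mathbb E_{\mathsf Q}\big[e^{g'(\hat z)S_2/L}\,\big|\,\mathcal G_{k+t_0}\big].$$

Then $\mathbb E_{\mathsf Q}e^\Phi=1$, and the logarithm in this display is at most $\tau^2\{Vg'(\hat z)^2/2+O(1/L)\}$. With (7) and (8), we obtain

$$\mathbb E[g'(z)\Delta]\ge-\tau^2\Big\{\beta^2+\frac V2\mathbb Eg'(z)^2+o(1)\Big\}.\tag{9}$$

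**Step 5: The second-order term.** The triple $(z,S/\sqrt T,M/\sqrt T)$ is tight. Pass to a subsequence along which it converges in law to $(z_*,S_*,M_*)$. By (4), $z_*\in[0,1]$.

By (7) and Pinsker's inequality, the true and reference laws approach each other in total variation. Under the reference law, $S_2$ is independent of $\hat z$. The central limit theorem and (8) thus show that $S_*\sim\mathcal N(0,V)$ is independent of $z_*$.

Likewise, $T^{-1}\sum\gamma_t\to q$ in probability. Since $\mathbb E[g''(z)M^2]=\frac r2\mathbb E[g''(z)\sum\gamma_t]$, Fatou's lemma gives

$$\mathbb E[g''(z_*)M_*^2]\le V_0\,\mathbb Eg''(z_*).$$

The triangle inequality in $L^2$, with weight $g''(z_*)$, gives

$$\mathbb E[g''(z_*)(M_*-S_*)^2]\ge\sigma^2\,\mathbb Eg''(z_*).$$

The remainder $g(z+\Delta)-g(z)-g'(z)\Delta$ is nonnegative. After division by $\tau^2$, it converges in law to $g''(z_*)(M_*-S_*)^2/2$. Combining Fatou's lemma with (5), (6) and (9), we conclude that

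$$\beta^2\ge\frac12\mathbb E\big[\sigma^2g''(z_*)-Vg'(z_*)^2\big]=\frac{\sigma^4\omega^2}{2V}.$$

Letting $\omega\uparrow\pi$ completes the proof. ∎

### C. A Strategy That Attains the Bound

Put

$$m=\lceil\log L\rceil,\quad\ell=m^4,\quad\ell_1=\ell-m^3,\quad\chi=m^{8/3},\quad\eta=e^{-\chi/3}.$$

A *frame* has $\ell$ slots, divided into $m$ *stages* of $m^3$ slots. A quantity is *negligible* if it is $O(L^{-a})$ for every $a$. For example, $\eta$ is negligible.

We will vary the frequency and power along the line $(q+\theta b_1,\,P+\theta b_2)$, where

$$b_1=\frac{q(1-q)\mu}V>0,\qquad b_2=rsb_1+\frac{qr(1+s)}V>0.$$

Let $\mathsf P_\theta$ and $\mathsf Q_\theta$ be the corresponding input and output laws. Along this line, $ds/d\theta=(1+s)/V$ at $\theta=0$. Differentiating twice gives

$$C_\theta:=C(q+\theta b_1,P+\theta b_2)=\mathcal C+\theta-\frac{\theta^2}{2V}+O(|\theta|^3).\tag{10}$$

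Identity (3) holds for these laws, with their own parameters and with $C_\theta$ in place of $\mathcal C$.

The next lemma lowers the variance of the delivered information to $\sigma^2$ per slot while leaving the output law exactly unchanged.

**Lemma 2.** *For $|\theta|\le1/\ell$, there is a policy for one frame with the following properties. Its inputs are functions of a header $\boldsymbol\gamma\in\{0,1\}^{m^3}$, a number $u\in[0,1]$, and the earlier outputs. The header is the transmission pattern of the first stage. If the header is i.i.d. Bernoulli$(q)$, and $u$ is uniform and independent of it, then:*

*(i) Each input has law $\mathsf P_0$ in the first stage and $\mathsf P_\theta$ afterwards.*

*(ii) The outputs are independent, with respective laws $\mathsf Q_0$ and $\mathsf Q_\theta$.*

*(iii) The total information $I=\sum\iota_t$, taken relative to these output laws, satisfies*

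$$\mathbb EI=\ell\,\mathcal C+\ell_1(C_\theta-\mathcal C),\qquad\operatorname{Var}I=(\sigma^2+o(1))\ell.$$

*The event $|I-\ell H|>\chi$ has negligible probability, and it contributes negligibly to the first two moments of $I-\ell H$. All estimates are uniform in $\theta$.*

*Proof.* Use the parameters of $\mathsf P_\theta$. Put $\kappa=\sqrt{V/V_0}$ and

$$F(x)=\mu(\gamma-q)+\frac{1+s-\kappa}{s}\cdot\frac\gamma2\Big(\frac{|c|^2}s-r\Big),\qquad G(x,y)=F+\kappa\mathcal M-\mathcal S.$$

When $\gamma=1$, Gaussian conditioning gives

$$\mathbb E\Big[\frac{|c|^2}s-r\,\Big|\,y\Big]=\frac s{1+s}\Big(\frac{|d|^2}{1+s}-r\Big),\qquad\mathbb E\big[|v|^2-r\,\big|\,y\big]=\frac1{1+s}\Big(\frac{|d|^2}{1+s}-r\Big).$$

It follows that $\mathbb E[G|y]=0$. Also $\mathbb E[\mathcal M|x]=0$. Taking second moments in $F+\kappa\mathcal M=G+\mathcal S$ and using $\kappa^2V_0=V$, we find

$$\mathbb EF^2=\mathbb EG^2,\qquad\iota-C_\theta=F-G+(\kappa-1)\mathcal M.\tag{11}$$

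Let $F_j$ and $G_j$ be the sums of $F$ and $G$ over stage $j$. We will make $F_{j+1}$ cancel $G_j$.

Draw the inputs of stages 1 and 2 independently, from $\mathsf P_0$ and $\mathsf P_\theta$ respectively. After stage $j\ge2$, apply the randomized probability integral transform to $G_j$, conditionally on that stage's outputs. The result is uniform and independent of those outputs. Set $F_{j+1}$ equal to the corresponding quantile of its law under $\mathsf P_\theta^{\otimes m^3}$. Then draw the inputs of stage $j+1$ from $\mathsf P_\theta^{\otimes m^3}$, conditioned on this value. All auxiliary randomness is generated from $u$.

By induction, the input block of each stage has its product law and is independent of all earlier outputs. This proves (i), (ii) and the formula for $\mathbb EI$.

We next use the Skorokhod embedding [19]. A centered variable $Y$ with a finite fourth moment can be realized as a Brownian motion stopped at a time with mean $\mathbb EY^2$ and second moment at most $4\mathbb EY^4$.

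Conditionally on the outputs of stage $j$, the summands of $G_j$ are independent and centered. Embed them successively in a Brownian motion $\mathsf B$. The total stopping time $\vartheta$ is, unconditionally, a sum of $m^3$ i.i.d. variables, and it has mean $m^3\mathbb EG^2$. Hence

$$\mathbb E(\mathsf B_\vartheta-\mathsf B_{\mathbb E\vartheta})^2=\mathbb E|\vartheta-\mathbb E\vartheta|=O(m^{3/2}).$$

The same argument couples $F_{j+1}$ to a normal variable, which has the same variance by (11). Quantile coupling minimizes the mean-square distance between two laws on the line. Therefore

$$\mathbb E(F_{j+1}-G_j)^2=O(m^{3/2}).$$

Summing (11) over stages $2,\dots,m$ gives

$$F_2-G_m+\sum_{j=2}^{m-1}(F_{j+1}-G_j)+(\kappa-1)\sum\mathcal M_t.$$

All terms but the last, together with the centered contribution of stage 1, have total $L^2$ norm $O(m^{7/4})=o(\sqrt\ell)$. The last term has variance $\ell_1(\kappa-1)^2V_0=(\sigma^2+o(1))\ell$.

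Finally, $\sum\mathcal S_t$ has independent subexponential terms, and $\sum\mathcal M_t$ is a martingale with conditionally subexponential increments. Since $\mathbb EI-\ell H=O(1)$, Chernoff's bound gives

$$\mathbb P(|I-\ell H|>\chi)=O(e^{-c_0m^{4/3}})$$

for some $c_0>0$. This is negligible. The fourth moment of $I$ is polynomial in $\ell$, so Cauchy–Schwarz gives the remaining assertion. ∎

**Proposition 2.** *If $\beta>\beta^\circ$, then for all sufficiently large $L$ there is a strategy without a seed for which $\log J(\psi,0)\le2L/n_u+o(L)$.*

*Proof.* Fix $\alpha>1$ such that

$$\frac{\alpha^2}{2\alpha-1}\Big(\frac{\beta^\circ}\beta\Big)^2<1.\tag{12}$$

The strategy operates in cycles. A cycle consists of frames $f=0,1,\dots$, followed by an alarm and a reset. We use a seed until the last step.

**Step 1: Delivering the information of each frame.** Let $K=\lceil e^{\ell H+2\chi}\rceil$. The message $\Theta_f$ is one of the $K$ integer points on a circle of circumference $K$. For each frame, the seed supplies a fresh uniform rotation of the circle and fresh independent uniform numbers $u_j$, one for each point $j$.

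Partition the circle into half-open arcs indexed by headers. The arc of $\boldsymbol\gamma$ has length $K\Pr(\boldsymbol\gamma)$, where $\Pr$ is the i.i.d. Bernoulli$(q)$ law. The sensor selects the header whose arc contains the rotated message. It then runs Lemma 2 with $u=u_{\Theta_f}$ and a parameter $\theta_f$ specified in Step 2. Given the past, the header and $u$ have exactly the law required by that lemma.

After the frame, let $I^{(j)}$ be the information computed from the observed outputs as if $j$ had been sent. It equals $-\infty$ if those outputs are impossible under $j$. The true value is denoted by $I_f$. Both ends form the list

$$\mathcal L=\{j:\ j\text{ has the observed header and }|I^{(j)}-\ell H|\le\chi\}.$$

We claim that, except with negligible conditional probability,

$$\Theta_f\in\mathcal L,\qquad\sum_{j\in\mathcal L}e^{I^{(j)}}\le(1+2\eta)K.\tag{13}$$

The first assertion is Lemma 2(iii). For the second, condition also on the rotation, the true $u$ and the outputs. The other $u_j$ remain independent and uniform. By Lemma 2(ii), each other point in the observed arc has $\mathbb Ee^{I^{(j)}}=1/\Pr(\boldsymbol\gamma)$. There are at most $K\Pr(\boldsymbol\gamma)$ such points, and each retained term is at most $K\eta^3$. Their sum thus has mean at most $K$ and variance at most $K^2\eta^3$. By Chebyshev's inequality, it exceeds $(1+\eta)K$ with probability at most $\eta$. The true term adds at most $\eta K$, which proves the claim.

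When the inequality in (13) holds, $|\mathcal L|\le4e^{3\chi}$. On the circle of the *next* frame, give each $j\in\mathcal L$ a run of $\lfloor(1-3\eta)e^{I^{(j)}}\rfloor$ consecutive points. Reserve one further point for the alarm. Separate all these sets by gaps longer than every header arc.

This layout fits. The runs occupy at most $(1-\eta)K$ points. Each arc has length at most $Ke^{-c_0m^3}$ for some $c_0>0$, and $\chi=o(m^3)$, so the gaps and the alarm occupy fewer than $\eta K$ points. If the inequality in (13) fails, only the alarm point is allocated.

Unless it raises the alarm, the sensor chooses $\Theta_{f+1}$ in the run of $\Theta_f$. The next header is received without error, and its arc meets only one of the allocated sets. It therefore reveals either the alarm or the exact value of $\Theta_f$. The position of $\Theta_{f+1}$ within its run is free to carry new data.

**Step 2: Describing the plant.** Count time from the start of the cycle. The initial estimation error $e_0$ will have a fixed Gaussian law. Let $e_{k+1}=Ae_k+W_k$ and $\xi_k=\Xi e_k$. The sensor knows $e_k$, and the decoder knows $X_k-e_k$.

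The message $\Theta_f$ will specify a cube $\Omega_f$ that contains $\xi_{f\ell}$ and has volume $e^{Z_f}$. Start with $\Theta_0=0$ and a cube centered at the origin with $Z_0=L/2$. Set

$$Z_{f+1}=Z_f+\big(\ell H-I_f+(4n_u+5)\eta\big)\mathbf 1\{|I_f-\ell H|\le\chi\}.$$

With $\omega=\pi/L$, use the feedback rule

$$\theta_f=-\alpha\sigma^2\lambda(Z_f),\qquad\lambda(z)=\omega\cot\omega z.$$

Frames are run only while $Z_f\in[\ell^2,L-\ell^2]$. There $|\lambda|\le\ell^{-2}$, so Lemma 2 applies. The sensor knows $\theta_f$ at the start of frame $f$. The decoder learns it from that frame's header, before it needs to form the list.

Write $\xi_{(f+1)\ell}=A_u^\ell(\xi_{f\ell}+\zeta_f)$, where $\zeta_f$ is Gaussian with bounded covariance. Say that frame $f$ *fails* if (13) fails, if $|\zeta_f|>L$, or if $f=0$ and $\xi_0\notin\Omega_0$. Failure has negligible probability, and the sensor detects it.

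Suppose the frame does not fail. Let $a_f=e^{Z_f/n_u}$, so that $\eta a_f\ge L$. Consider the grid cubes of side $a_{f+1}$ that meet the image under $A_u^\ell$ of the $\eta a_f$-neighborhood of $\Omega_f$. One of them contains $\xi_{(f+1)\ell}$.

Since $a_{f+1}\le e^{\chi+1}a_f$ and $\chi=o(\ell)$, we have $\sqrt{n_u}\,a_{f+1}\|A_u^{-\ell}\|\le\eta a_f$. All these cubes therefore lie in the image of a cube of side $(1+4\eta)a_f$. Comparing volumes, their number is at most

$$(1+4\eta)^{n_u}e^{\ell H+Z_f-Z_{f+1}}\le e^{I_f-5\eta}\le\lfloor(1-3\eta)e^{I_f}\rfloor.$$

They can thus be indexed by the run of $\Theta_f$. This defines $\Theta_{f+1}$ and $\Omega_{f+1}$.

Let $f_{\max}=\lceil L^{(5+\alpha)/2}\rceil$. Let $f^*$ be the first $f\ge1$ at which frame $f-1$ has failed, or $Z_f\notin[\ell^2,L-\ell^2]$, or $f=f_{\max}$. At time $f^*\ell$, the sensor sends the alarm header with zero signal amplitudes.

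**Step 3: Confining the uncertainty.** Let $\mathbb E_f$ denote expectation given the history before frame $f<f^*$, and put $\Delta_f=Z_{f+1}-Z_f$. Then $|\Delta_f|\le\chi+1$. Up to a negligible error, Lemma 2 and (10) give

$$\mathbb E_f\Delta_f=-\ell\delta-\ell_1\Big(\theta_f-(1+o(1))\frac{\theta_f^2}{2V}\Big).\tag{14}$$

They also give $\mathbb E_f\Delta_f^2=(\sigma^2+o(1))\ell$.

Consider $g_0(z)=-\log\sin\omega z$ and $g_1(z)=(\sin\omega z)^{-\alpha}$. Their derivatives are

$$g_0'=-\lambda,\qquad g_0''=\omega^2+\lambda^2,\qquad g_1'=-\alpha\lambda g_1,\qquad g_1''=\alpha\big(\omega^2+(1+\alpha)\lambda^2\big)g_1.$$

Since $\chi=o(\ell^2)$, each second derivative changes by a factor $1+o(1)$ over one increment. Also $|\lambda|\delta=o(\omega^2)$. Taylor's formula gives, uniformly and with the right sides evaluated at $Z_f$,

$$\mathbb E_fg_0(Z_{f+1})-g_0(Z_f)=\frac{\ell\sigma^2}2\big\{(1+o(1))\omega^2-(2\alpha-1+o(1))\lambda^2\big\},\tag{15}$$

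$$\mathbb E_fg_1(Z_{f+1})-g_1(Z_f)=\frac{\alpha\ell\sigma^2}2g_1\big\{(1+o(1))\omega^2-(\alpha-1+o(1))\lambda^2\big\}.\tag{16}$$

The right side of (16) can be positive only when $|\lambda|=O(\omega)$, and there $g_1=O(1)$. Optional stopping therefore gives $\mathbb Eg_1(Z_{f^*})=O(\ell L^{(1+\alpha)/2})$. On exit from $[\ell^2,L-\ell^2]$, we have $g_1\ge(L/(\pi\ell^2))^\alpha$. Hence the exit probability tends to zero. So does the probability of any failure in the cycle. It follows that

$$\mathbb Ef^*\ge f_{\max}/2,\qquad L^3=o(\mathbb Ef^*).\tag{17}$$

For a sequence $a_f$, write $\langle a\rangle=\mathbb E\sum_{f<f^*}a_f\big/\mathbb Ef^*$. Since $g_0\ge0=g_0(Z_0)$, summing (15) gives

$$\langle\lambda^2\rangle\le(1+o(1))\frac{\omega^2}{2\alpha-1}.$$

Next, $|Z_{f^*}-Z_0|\le L$, so $\langle\Delta\rangle=o(\delta)$ by (17). Summing (14) and using (12), we obtain, for some $c_1>0$ and all large $L$,

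$$\langle\theta\rangle\le-\delta\Big(1-\frac{\alpha^2}{2\alpha-1}\Big(\frac{\beta^\circ}\beta\Big)^2+o(1)\Big)\le-c_1\delta.\tag{18}$$

**Step 4: Estimation and reset.** The decoder estimates $\xi_k$ by propagating the center of the last decoded cube, starting from $\Omega_0$. That cube is at most three frames old. The component of $e_k$ in the spectral subspace with $|\lambda(A)|\le1$ is estimated by zero. The powers of $A$ grow at most polynomially on this subspace.

Up to the end of the alarm, the state estimation error is therefore bounded by

$$e^{O(\ell)}L^{O(1)}\Big(e^{L/n_u}+|e_0|+\sum_{k\le(f_{\max}+1)\ell}|W_k|\Big).$$

This bound has $L^2$ norm at most a number $D=e^{L/n_u+o(L)}$, which we take to be a power of two.

The reset uses the scales $D_j=D,\,D/2,\dots,1$. In round $j$, the sensor divides the current estimation error by $D_j$ and sends its $n$ coordinates in $n$ slots. The decoder multiplies the received vector by $D_j$, corrects its estimate, and propagates it. The new error is $-D_jA^nv$, with $v\sim\mathcal N(0,I_n)$, plus the plant noise accumulated during the round.

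Each round thus has expected energy $O(1)$. The reset uses $O(L)$ slots and $O(L)$ expected energy. Its final error has a fixed Gaussian law and depends only on the noises of the last round. This error starts the next cycle. One initial round with scale 1 starts the first cycle.

**Step 5: Long-run averages.** By Lemma 2(i), the expected number of transmissions in a cycle, minus $q$ times its expected length, is

$$b_1\ell_1\langle\theta\rangle\mathbb Ef^*+O(L).$$

The expected energy, minus $P$ times the expected length, is given by the same expression with $b_2$ in place of $b_1$. Both are strictly negative, by (17) and (18). The expected sum of squared errors in a cycle is at most $e^{2L/n_u+o(L)}$.

Cycle lengths are i.i.d. and bounded, and the totals in a cycle are independent of its starting time. The renewal theorem therefore gives (2), with strict inequalities, and

$$\overline{\mathbb E}|X_k-\hat X_k|^2\le e^{2L/n_u+o(L)},$$

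where $\hat X_k$ is the decoder's estimate. The control $U_k=-\Pi\hat X_k$ has cost at most a constant times one plus this quantity.

It remains to remove the seed. Given the seed of a cycle, its expected length, transmissions, energy and squared error form an integrable vector in $\mathbb R^4$. The mean of this vector is a convex combination of finitely many of its values. Approximate the weights by rationals, and use the corresponding seeds in a fixed periodic order. The strict budget inequalities and the cost estimate are preserved. ∎

*Proof of Theorem 1.* Propositions 1 and 2 show that $\sqrt\delta\log J^*\to2\beta^\circ/n_u$. This is (ii).

For (i), suppose first that $\mathcal C(p,P)>H$. The function $\mathcal C(\cdot,P)$ is continuous and nondecreasing, and it tends to zero at zero. Let $p^\circ<p$ be the largest frequency at which it equals $H$. By (ii), frequencies slightly above $p^\circ$ give finite cost, and hence so does $p$.

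If $\mathcal C(p,P)\le H$, choose $P^\circ\ge P$ with $\mathcal C(p,P^\circ)=H$. Then $J^*(p,P)\ge J^*(p,P_1)$ for every $P_1>P^\circ$. By (ii), the right side diverges as $P_1\downarrow P^\circ$. ∎

### D. Mean-Field Equilibrium Analysis

Each agent now chooses its whole strategy, subject to its own budget.

**Definition 1.** Strategies $(\psi_\phi)$ and a bounded trajectory $\bar X$ form an *$\epsilon$-mean-field equilibrium* ($\epsilon$-MFE) if $\bar X_k=\sum_\phi\varpi(\phi)\,\mathbb EX_k^\phi$ for all $k$ and, for every type,

$$J_\phi(\psi_\phi,\bar X)\le\inf_\psi J_\phi(\psi,\bar X)+\epsilon<\infty.$$

**Theorem 2.** *Let Assumption 1 hold, and let $\epsilon>0$. An $\epsilon$-MFE exists if and only if $\mathcal C_\phi>H_\phi$ for every type. In every $\epsilon$-MFE, type $\phi$ pays at least $J_\phi^*$. When the condition holds, there is an $\epsilon$-MFE in which each type pays at most $J_\phi^*+\epsilon$.*

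*Proof.* Lemma 1(ii) gives $J_\phi(\psi,\bar X)\ge J_\phi^*$ for every $\psi$ and $\bar X$. Together with Theorem 1(i), this proves necessity and the lower bound.

For sufficiency, take an $\epsilon$-optimal strategy for each type with target zero, and center it by Lemma 1(ii). The resulting population mean satisfies $\bar X_k\to0$. The square root of the cost is a seminorm of the tracking error and the control, so $J_\phi(\psi,\bar X)=J_\phi(\psi,0)$ for every $\psi$. The chosen strategies are therefore $\epsilon$-best responses. ∎

For fixed $\epsilon$, the least equilibrium cost of a type consequently obeys (1). The theorem needs no contraction condition on the mean-field map.

### E. $\epsilon$-Nash Equilibrium

**Theorem 3.** *Let Assumption 1 hold.*

*(i) For every $N\ge2$ and every strategy profile, $J_i^N\ge(1-1/N)^2J^*_{\phi_i}$.*

*(ii) Fix budgets with $\mathcal C_\phi>H_\phi$ for all $\phi$, and fix $\epsilon>0$. Under the strategies constructed in Theorem 2, no agent can reduce its cost by more than $\epsilon+O(N^{-1/2})$. This remains true if the deviating agent's sensor and controller both observe all signals of the other agents.*

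*Proof.* Put $Y_k=N^{-1}\sum_{j\ne i}X_k^j$. The tracking error of agent $i$ is $(1-1/N)X_k^i-Y_k$.

For (i), we may assume that $J_i^N$ is finite. Since $Y_k$ is independent of $X_k^i$, conditioning on $Y_k$ bounds the expected tracking cost below by $(1-1/N)^2\mathbb E\|X_k^i-\mathbb EX_k^i\|_Q^2$. The control cost is at least its centered version. The centering construction of Lemma 1(ii) then gives the claim.

For (ii), the other agents are independent and their mean states tend to zero. Lemma 1(i) gives $\overline{\mathbb E}|Y_k|^2=O(1/N)$. Their signals do not depend on agent $i$, so they act as a seed for that agent. By the triangle inequality, every deviation satisfies

$$\sqrt{J_i^N}\ge(1-1/N)\sqrt{J^*_{\phi_i}}-O(N^{-1/2}).$$

The prescribed strategy satisfies $\sqrt{J_i^N}\le\sqrt{J^*_{\phi_i}+\epsilon}+O(N^{-1/2})$. Squaring the two bounds proves (ii). ∎

Part (i) shows that the blow-up is already present with two agents.

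## IV. Numerical Example

We evaluate the formulas for $n=r=1$, $P=3/4$ and

$$A=\tfrac43\,6^{1/4}\approx2.087.$$

The critical frequency is $p^\circ=1/4$. At this budget,

$$s=3,\qquad\mu=\log6,\qquad V_0=0.125,\qquad V\approx0.727,\qquad\nu\approx1.417.$$

Since $\delta\sim\nu(p-1/4)$, Theorem 1 gives

$$\log J^*\sim\frac{1.09\ldots}{\sqrt{p-1/4}}\qquad(p\downarrow1/4).$$

A predetermined schedule with the critical budget has capacity only $\frac18\log4$, which corresponds to $|A|\approx1.189$. Most of the information in this example is therefore carried by timing.

The feedback alignment also matters. Independent inputs with law $\mathsf P$ give an information variance of about $0.789$ per slot. Lemma 2 lowers it to $\sigma^2\approx0.249$.

## V. Conclusion

We have determined the communication threshold of a linear quadratic MFG with intermittent Gaussian links, and the exact leading term of the logarithm of its least cost near that threshold. Silence enlarges the class of plants that can be stabilized, but the cost near the enlarged boundary grows faster than every power of $1/\delta$.

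The analysis relies on error-free detection of silence, output feedback and long-run average budgets. It does not identify lower-order terms in $\log J^*$, and the code that attains the bound is not computationally efficient. Finding a practical code with the same constant remains open.
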